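# A Short Proof of the O(m(n+m₀)² log m) Bound for the Minimum-Cost Circulation Problem: Excess Halving without Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

S. Fujishige showed that a minimum-cost circulation can be found in strongly polynomial time $O(m(n+m_0)^2\log m)$ in a connected network with $m$ arcs and $n$ vertices, where $m_0$ arcs have two finite capacities. We give a short proof of this theorem. The algorithm alternately halves the total excess by shortest path augmentations and moves the remaining excess along the forest of arcs that carry flow. A double count shows that fewer than $12(n+m_0)$ such phases suffice. No arc is fixed or contracted, and neither a proximity theorem nor a maximum flow computation is needed.

## 1. Introduction

The first strongly polynomial algorithm for minimum-cost circulations is due to É. Tardos [12]. By dualizing her method, S. Fujishige [5] obtained the following result, in which an arithmetic operation or a comparison counts as one step.

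**Theorem:** Consider a connected network with $m\ge 2$ arcs and $n$ vertices, with real costs and with real or infinite capacities. Let $m_0$ be the number of arcs whose lower and upper capacities are both finite. In $O(m(n+m_0)^2\log m)$ steps, and hence in $O(m^3\log m)$ steps, one can find a minimum-cost circulation or conclude that none exists. For rational data, all numbers computed have size polynomial in the size of the input.

The purpose of this paper is to give a simpler proof. Throughout, we write $k=n+m_0$.

Fujishige solves a sequence of rounded problems by a scaling out-of-kilter method. A proximity lemma lets him discard a capacity after each one, and a maximum flow computation recovers the solution. J. B. Orlin [8] instead modified the scaling method of J. Edmonds and R. M. Karp [3] so that it needs $O(k^2\log k)$ shortest path computations. The same count holds for the simple method that contracts an arc of large flow and restarts (see [2, Section 10.6] and [13, Section 1.1]). With Dijkstra's algorithm, this count misses the bound of the Theorem by a logarithmic factor on sparse networks. The bounds of A. V. Goldberg and R. E. Tarjan [6] for cycle canceling do not imply the Theorem either.

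The simplest earlier proof of the full Theorem known to us is through Orlin's later and faster algorithm [9], which needs only $O(k\log k)$ shortest path computations (see [2, Section 10.7], [7, Chapter 9] and the formal verification in [1]). That algorithm detects arcs whose flow exceeds a threshold, merges the components they join, and has a separate rule for skipping scales. Its analysis charges augmentations to later mergers.

The algorithm below has none of these mechanisms. It never decides that an arc will keep its flow, and all its phases are alike. Apart from standard preliminaries, the proof consists of a lemma on a single phase (Lemma 2) and a double count (Lemma 3).

Several ingredients are borrowed. Sending equal amounts along shortest paths, with the help of potentials, comes from [3]. Taking the next scale from a tree solution, and finding a cut that must carry flow of that scale, are ideas of [5]; related devices occur in [8], [10] and [13]. Bounding all later changes of flow by a geometric series is the estimate behind the contractions in [9]. Removing a logarithm by amortization has a precedent in the analysis of cycle canceling by T. Radzik and Goldberg [11]. What we believe to be new is the particular phase of Section 3 and the linear bound on the number of phases.

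## 2. Definitions and Preliminaries

Let $G=(V,A)$ be a directed graph in which arc $a$ leads from $\partial^+a$ to $\partial^-a$. It has cost $\gamma(a)\in R$, lower capacity $\underline c(a)\in R\cup\{-\infty\}$ and upper capacity $\bar c(a)\in R\cup\{+\infty\}$. For $f\colon A\to R$, let $\partial f(v)$ be the flow leaving $v$ minus the flow entering $v$, and let $\gamma(f)=\sum_a\gamma(a)f(a)$. A *minimum-cost circulation* minimizes $\gamma(f)$ subject to $\partial f=0$ and $\underline c\le f\le\bar c$. For $g\colon V\to R$ and $U\subseteq V$, we write $g(U)=\sum_{v\in U}g(v)$.

We use three textbook facts (see [2]).

- The Bellman–Ford algorithm finds a negative directed cycle, or else the distances from a given vertex, in $O(|V||A|)$ time.
- For nonnegative lengths, Dijkstra's algorithm with a binary heap finds shortest paths from a given vertex in $O(|A|\log|V|)$ time.
- Every $f$ with $\partial f=0$ is a sum of flows around simple cycles, each of which agrees in sign with $f$ on its arcs.

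We first make the usual reduction to a problem without capacities.

1. Subdivide each arc with two finite capacities. One half keeps the lower capacity and the cost. The other keeps the upper capacity and has cost zero.
2. Reverse each arc that has only an upper capacity, giving it lower capacity $-\bar c(a)$ and cost $-\gamma(a)$.
3. Replace each arc with no finite capacity by two opposite arcs with lower capacity zero and costs $\gamma(a)$ and $-\gamma(a)$.

There are now $k$ vertices and at most $2m$ arcs, each with only a lower capacity. With $x=f-\underline c$ and $b=-\partial\underline c$, we have $b(V)=0$, and the problem becomes

$$\text{minimize }\gamma(x)\quad\text{subject to}\quad \partial x=b,\quad x\ge0. \tag{2.1}$$

If there is a negative directed cycle, no optimum exists and we stop. Otherwise we add a directed cycle of $k$ artificial arcs through all the vertices, each of cost $1+\sum_a|\gamma(a)|$. This creates no negative directed cycle.

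If (2.1) has a feasible solution $y$ avoiding the artificial arcs, then every optimal solution $x$ avoids them. For otherwise some cycle in the decomposition of $y-x$ decreases an artificial arc and increases none. This cycle has negative cost, and adding its flow to $x$ gives a cheaper feasible solution. Thus an optimum of the enlarged problem either solves the given problem or proves it infeasible.

From now on, $G=(V,A)$ denotes the enlarged graph. It is strongly connected, has no negative directed cycle, and satisfies $|V|=k$ and $|A|\le 2m+k=O(m)$.

For $x\colon A\to R$, define the *excess* and the *total excess* by

$$e_x=b-\partial x,\qquad E(x)=\tfrac12\sum_{v\in V}|e_x(v)|. \tag{2.2}$$

Since $e_x(V)=0$, the positive excesses sum to $E(x)$ and the negative ones to $-E(x)$.

Let $F(x)=\{a\mid x(a)>0\}$. For a *potential* $p\colon V\to R$, let $\gamma_p(a)=\gamma(a)+p(\partial^+a)-p(\partial^-a)$. We call the pair $(x,p)$ *admissible* if

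$$x\ge0,\text{ and }F(x)\text{ is a forest when directions are ignored,} \tag{2.3}$$

$$\gamma_p\ge0\text{ on }A,\text{ and }\gamma_p=0\text{ on }F(x). \tag{2.4}$$

The components of $(V,F(x))$, including isolated vertices, are the *trees of* $x$. If $(x,p)$ is admissible and $E(x)=0$, then $x$ is optimal, since every feasible $y$ satisfies

$$\gamma(y)-\gamma(x)=\gamma_p(y)-\gamma_p(x)=\gamma_p(y)\ge0. \tag{2.5}$$

The following lemma is the usual shortest path step, with ties broken so as to preserve the forest.

**Lemma 1:** Let $(x,p)$ be admissible and let $s,t$ be distinct vertices. One run of Dijkstra's algorithm gives a simple path $Q$ from $s$ to $t$ and a potential $p'$ such that

(i) every arc that $Q$ traverses backward lies in $F(x)$;

(ii) $\gamma_{p'}\ge0$ on $A$, and $\gamma_{p'}=0$ on $F(x)\cup Q$;

(iii) $F(x)\cup Q$ is a forest.

(Proof) Let the arcs of $F(x)$ be traversed in either direction at length zero, and the other arcs forward at length $\gamma_p(a)$. Let $d(v)$ be the distance from $s$ to $v$, which is finite by strong connectivity, and put $p'=p+d$. Among the shortest simple paths from $s$ to $t$, let $Q$ have the fewest arcs outside $F(x)$. Dijkstra's algorithm finds $d$ and $Q$ by comparing the pairs (length, number of such arcs) lexicographically.

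Property (i) is immediate. Property (ii) holds because $d(\partial^-a)\le d(\partial^+a)+\gamma_p(a)$ for every arc, with equality on $F(x)$ and on $Q$. Between two visits to the same tree of $x$, the path $Q$ uses no arc outside $F(x)$, since otherwise a shortcut through that tree would improve it. Hence the arcs of $Q-F(x)$ join distinct trees in a chain, which gives (iii). □

## 3. A Strongly Polynomial Algorithm

The following algorithm solves (2.1). Excesses always refer to the current $x$.

**Algorithm**

**Step 0:** Put $x\leftarrow0$. Let $p(v)$ be the distance, relative to $\gamma$, from a fixed vertex to $v$.

**Step 1:** While $E(x)>0$, perform a *phase*, consisting of (a)–(c).

**(a)** Put $\Delta\leftarrow E(x)/(2k)$.

**(b)** While $E(x)>k\Delta$, do one of the following.

- If some arc $a$ has $0<x(a)<\Delta$, *clear* it: put $x(a)\leftarrow0$.
- Otherwise *augment*: take a vertex $s$ of largest excess and a vertex $t$ of smallest excess, and find $Q$ and $p'$ by Lemma 1. Add $\Delta$ to $x$ on the forward arcs of $Q$, subtract $\Delta$ on its backward arcs, and put $p\leftarrow p'$.

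**(c)** Root each tree of $x$ arbitrarily. Visit each non-root vertex $v$ of this rooted forest once, children before parents, and pass as much of its excess as possible to its parent. That is, for the arc $a$ joining $v$ to its parent, put

$$x(a)\leftarrow\begin{cases}\max\{0,\;x(a)+e_x(v)\}&(v=\partial^+a),\\ \max\{0,\;x(a)-e_x(v)\}&(v=\partial^-a).\end{cases} \tag{3.1}$$

**Step 2:** Return $x$.

(End)

To estimate the running time, we use two facts proved in Section 4. A phase has fewer than $k$ clearings and fewer than $2k$ augmentations (Lemma 2), and there are fewer than $12k$ phases (Lemma 3).

The reduction and Step 0 take $O(km)$ time. A clearing takes $O(m)$ time, an augmentation $O(m\log m)$ time, and each of (a) and (c) takes $O(m)$ time. A phase therefore takes $O(km\log m)$ time, and the total is

$$O(k^2m\log m)=O(m(n+m_0)^2\log m). \tag{3.2}$$

## 4. The Validity of the Algorithm

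The pair constructed in Step 0 is admissible. We first examine a single phase.

**Lemma 2:** Suppose that a phase starts from an admissible pair with total excess $E>0$. Then:

(i) The pair stays admissible, and there are fewer than $k$ clearings and fewer than $2k$ augmentations.

(ii) At the end, the total excess is at most $E/2$, and each tree of $x$ has at most one vertex of nonzero excess.

(iii) During the phase, no $x(a)$ rises more than $3E/2$ above its starting value.

(Proof) At an augmentation we have $E(x)>k\Delta$, so $e_x(s)>\Delta$ and $e_x(t)<-\Delta$. Hence $E(x)$ falls by exactly $\Delta$. Every arc of $F(x)$ carries at least $\Delta$ at that moment, so admissibility is preserved by Lemma 1. A clearing also preserves admissibility, and it raises $E(x)$ by less than $\Delta$.

Once $x(a)$ is an integer multiple of $\Delta$, it remains one throughout (b), and $a$ cannot be cleared. So only arcs of the starting forest are cleared, each at most once, and there are at most $k-1$ clearings. After $2k-1$ augmentations we would have

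$$E(x)\le 2k\Delta+(k-1)\Delta-(2k-1)\Delta=k\Delta,$$

and (b) would stop. Thus (b) ends with $E(x)\le k\Delta=E/2$, having raised each $x(a)$ by less than $2k\Delta=E$.

Part (c) changes only arcs of the forest and keeps them nonnegative, so it preserves admissibility. Operation (3.1) lowers $|e_x(v)|$ by some amount, and changes $x(a)$ and the excess of the parent by that same amount. Therefore $E(x)$ does not increase. Each arc is changed at most once, by at most $|e_x(v)|\le E/2$.

Finally, after (3.1) either $e_x(v)=0$ or $x(a)=0$, and neither quantity changes again in (c). So in each tree of the resulting $x$, only the topmost vertex can have nonzero excess. □

We now count the phases. The idea is that each phase starts with an empty cut, across which the last flow must send an amount comparable to the current total excess. Since the total excess decreases geometrically, each arc of the last flow contributes only a bounded share to all these cuts together.

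**Lemma 3:** There are at most $12(k-1)$ phases.

(Proof) Suppose that $r$ phases have been completed. Let $x_i$ be the flow after $i$ phases, and put $E_i=E(x_i)$. For $0\le i<r$, let $S_i$ be the set of vertices in those trees of $x_i$ that contain a vertex of positive excess. Let $K_i$ be the set of arcs leaving $S_i$.

The set $S_i$ contains every vertex of positive excess and none of negative excess. This follows from Lemma 2(ii) for $i>0$, and from $x_0=0$ for $i=0$. Also, $x_i$ vanishes on all arcs between $S_i$ and $V-S_i$. Hence $b(S_i)=e_{x_i}(S_i)=E_i$, and

$$\sum_{a\in K_i}x_r(a)\;\ge\;\partial x_r(S_i)\;=\;b(S_i)-e_{x_r}(S_i)\;\ge\;E_i-E_r\;\ge\;E_i/2. \tag{4.1}$$

On the other hand, since $x_i$ vanishes on $K_i$, Lemma 2(ii) and (iii) give

$$x_r(a)\;\le\;\tfrac32(E_i+E_{i+1}+\dots+E_{r-1})\;\le\;3E_i\qquad(a\in K_i). \tag{4.2}$$

Fix an arc $a\in F(x_r)$. The ratio $x_r(a)/E_i$ at least doubles when $i$ increases by one, and by (4.2) it is at most $3$ whenever $a\in K_i$. Its sum over the indices $i$ with $a\in K_i$ is therefore at most $3+\frac32+\frac34+\dots=6$. Dividing (4.1) by $E_i$ and summing over $i$, we obtain

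$$\frac r2\;\le\;\sum_{a\in F(x_r)}\ \sum_{i:\,a\in K_i}\frac{x_r(a)}{E_i}\;\le\;6\,|F(x_r)|\;\le\;6(k-1). \tag{4.3}$$

□

The algorithm thus stops with an admissible pair and $E(x)=0$, and $x$ is optimal by (2.5).

It remains to bound the sizes of the numbers for rational data. Let $D$ be the product of the denominators in the input. At the start of a phase, deleting an arc $a\in F(x)$ splits its tree into two parts. By Lemma 2(ii), one of them, say $U$, has zero excess at every vertex. Hence

$$x(a)=|b(U)|. \tag{4.4}$$

So every phase starts with flows and excesses that are integer multiples of $1/D$. Within the phase, these numbers and $\Delta$ are integer multiples of $1/(2kD)$. By Lemma 2, no flow ever exceeds $3E_0$, which also bounds the excesses.

The potentials are integer multiples of $1/D$, initially at most $\sum_a|\gamma(a)|$ in absolute value. In Lemma 1, $p'(v)$ equals $p(s)$ plus the signed cost of a simple path from $s$ to $v$. Each of the fewer than $24k^2$ augmentations therefore raises $\max_v|p(v)|$ by at most $\sum_a|\gamma(a)|$.

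All numbers thus have polynomial size. Together with (3.2), this proves the Theorem.

## 5. Concluding Remarks

We have proved the Theorem with fewer than $24k^2$ runs of Dijkstra's algorithm, where $k=n+m_0$. Binary heaps suffice for the stated bound. With Fibonacci heaps [4], the same algorithm takes $O(k^2(m+k\log k))$ time. Orlin's algorithm [9] has the better bound, so the gain here is in simplicity only.

The customary argument picks one arc in a cut such as $K_i$ and waits $O(\log k)$ phases until its flow is large enough for it to be fixed or contracted. Inequality (4.3) instead gives every arc of the cut its fractional share of the phase. This saves the logarithm. Moreover, the shares appear only in the analysis, so the algorithm need not identify any of these arcs.
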